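\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\wh}{\hat{w}}
\newcommand{\ws}{w^{\star}}
\DeclareMathOperator{\Hull}{Hull}
\DeclareMathOperator{\supp}{supp}

\title{Structured Sparsity Patterns by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear prediction penalized by a sum of Euclidean norms over overlapping groups of variables. Jenatton, Audibert and Bach proved that, when the response has a density, the zeros of every sufficiently sparse solution almost surely form a union of groups. We give a short proof of this theorem: any other zero adds a stationarity equation without adding an unknown, and this confines the response to a set of dimension $n-1$. The proof uses neither convexity nor uniqueness, and it covers all local minimizers. We also derive the two consistency theorems of the same authors from a single directional derivative, with constants at least as good as theirs.
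\end{abstract}

\section{Introduction}

In many estimation problems, the relevant variables are expected to form a particular shape, such as an interval along a genome, a box in an image or a rooted subtree of a hierarchy. A standard way to obtain such shapes is to penalize a sum of Euclidean norms over groups of variables, which may be disjoint \citep{yuan} or overlapping \citep{cap}.

The theorem that justifies this practice for arbitrary groups is due to \citet[Theorem~2]{jab}. It says that sparse solutions almost surely have no accidental zeros: a coefficient vanishes only if a whole group containing it vanishes. Their design of norms from patterns and their exact recovery of the support both rest on it. To prove it, they restrict the problem to the support and one more variable. They show that the restricted problem has a unique minimizer and an invertible Hessian, and obtain a differentiable solution map from the implicit function theorem. They then compute the derivative of this map, apply the implicit function theorem again to one of its coordinates, and conclude by Fubini's theorem, compactness and inner regularity.

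The later results of this kind that we know of concern other penalties or narrower settings. For least squares with polyhedral penalties, analogues were obtained by \citet{bach10} and \citet{bien}. \citet{shen} showed that $\ell_\rho$-penalized solutions, $\rho>1$, generically have full support, again by differentiating a solution map. General results on generic optimization problems \citep{spingarn,dil} allow arbitrary linear perturbations of the objective. As \citet{vaiter-dof} point out, they do not in general yield statements for almost every response.

In this paper, we never solve for the estimator. We differentiate the stationarity equations with respect to the \emph{response}, on which the penalty does not depend, and we count dimensions. This is the elementary case of the classical parametric transversality argument \citep[Chapter~2]{gp}; transversality has also been used in sparsity-constrained optimization by \citet{lammel}. Our contribution is the observation that it gives the full theorem, under weaker hypotheses, from the rank of one explicit matrix. The statement is in Section~\ref{sec:patterns}, and Appendix~\ref{app:patterns} contains the entire proof.

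In Section~\ref{sec:consistency}, we treat the two remaining theorems of \citet[Theorems~6 and~7]{jab}, on consistency in low and high dimensions. The usual proofs solve a reduced problem and then certify that its solution solves the full one \citep{wainwright,jab,lee,qi}. We instead take any solution and project its fitted values onto the span of the relevant variables. This step is close to the elimination of the active variables used for the Lasso by \citet{vdgb}.

\paragraph{Notation.}
We write $\supp(w)=\{j:\ w_j\neq0\}$ and $u\circ v$ for the entrywise product. For a set of indices $K$, $w_K$ is the corresponding subvector, $X_K$ the corresponding set of columns of $X$, and $Q_{KK'}$ a block of $Q$. We identify $\R^K$ with the vectors of $\R^p$ that vanish outside $K$. The spectral norm of $Q$ is $\|Q\|_2$, and a null set is a set of Lebesgue measure zero.

\section{Regularization with Overlapping Groups}

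Let $X\in\R^{n\times p}$ be a fixed matrix with rows $x_1^\top,\dots,x_n^\top$, and let $y\in\R^n$ be the response. Let $\G$ be a family of subsets of $\{1,\dots,p\}$, called groups, that covers $\{1,\dots,p\}$. Each group $G$ has a weight vector $d^G\in\R^p$, positive on $G$ and zero elsewhere. Given a loss $\ell$ and a fixed $\mu>0$, a \emph{solution} is a minimizer of
\begin{equation}\label{eq:F}
F(w)=L(w)+\mu\,\Omega(w),\qquad
L(w)=\frac1n\sum_{i=1}^n\ell(y_i,x_i^\top w),\qquad
\Omega(w)=\sum_{G\in\G}\|d^G\circ w\|_2 .
\end{equation}
Let $\Z$ be the family of all unions of groups, including the empty union. The \emph{hull} of a set $I$ is
\[
\Hull(I)=\{j:\ \text{every group containing $j$ meets $I$}\}\supseteq I .
\]
Its complement is the union of the groups contained in $I^c$. Hence $I^c\in\Z$ if and only if $\Hull(I)=I$.

\section{Allowed Sparsity Patterns}\label{sec:patterns}

We assume that $(s,t)\mapsto\ell(s,t)$ is twice continuously differentiable on $\R^2$ and that $\partial_s\partial_t\ell$ never vanishes. The main result is the following (see proof in Appendix~\ref{app:patterns}).

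\begin{theorem}[Allowed patterns]\label{thm:patterns}
Let $y$ have an absolutely continuous distribution on $\R^n$. Almost surely, for every local minimizer of $F$, with support $I$, and every $\alpha\in\Hull(I)\setminus I$, the columns of $X_{I\cup\{\alpha\}}$ are linearly dependent.

In particular, let $k\le p$ be such that any $k$ columns of $X$ are linearly independent. Almost surely, every solution with at most $k-1$ nonzero coefficients has its set of zeros in $\Z$.
\end{theorem}

The second statement is Theorem~2 of \citet{jab}, who also assume that $\ell\ge0$ and $\partial_t^2\ell>0$.

\paragraph{Least squares.}
For the square loss, the dimension count can be read off one formula. Suppose that $K=I\cup\{\alpha\}$ indexes independent columns, and let $g(w)$ be the gradient at $w$ of the restriction of $\Omega$ to $\R^K$. Stationarity on $K$ means that
\[
y=Xw+n\mu\,X_K(X_K^\top X_K)^{-1}g(w)+e,\qquad X_K^\top e=0 .
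\]
There are $|I|$ free parameters in $w$ and $n-|I|-1$ in $e$, so only $n-1$ in total.

\paragraph{Sharpness.}
The bound $k-1$ cannot be raised to $k$. Take $\ell(s,t)=\frac12(s-t)^2$, the groups $\{1,3\}$ and $\{2\}$ with unit weights, and the columns $(1,0)^\top$, $(0,1)^\top$, $(1,-1)^\top$, so that $n=k=2$. Whenever $y_1,y_2>2\mu$, the gradient of the convex function $F$ vanishes at $(y_1-2\mu,\,y_2-2\mu,\,0)$. The zero set $\{3\}$ of this solution is not in $\Z$.

\section{Consistency of the Selected Pattern}\label{sec:consistency}

We now take $\ell(s,t)=\frac12(s-t)^2$ and $y=X\ws+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2\mathrm{Id})$ and $\sigma>0$. Set
\[
J=\Hull(\supp\ws),\qquad \nu=\min_{j\in\supp\ws}|\ws_j|,\qquad Q=\tfrac1nX^\top X,\qquad \kappa=\lambda_{\min}(Q_{JJ}),
\]
and $M=Q_{J^cJ}Q_{JJ}^{-1}$ when $\kappa>0$. Let $\G_J$ be the set of groups that meet $\supp\ws$. The other groups have union $J^c$. Define
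\[
N(u)=\sum_{G\notin\G_J}\|d^G_{J^c}\circ u\|_2,\qquad
r(v)=\sum_{G\in\G_J}\frac{d^G_J\circ d^G_J\circ v}{\|d^G_J\circ v\|_2},\qquad
r^\star=r(\ws_J).
\]
Then $N$ is a norm on $\R^{J^c}$, denoted $\Omega_J^c$ by \citet{jab}, and we write $N^*$ for its dual norm. The map $r$ is defined and continuous on the ball $\|v-\ws_J\|_2<\nu$ of $\R^J$. Finally, let $a,A>0$ be any constants such that $N\ge a\|\cdot\|_1$ on $\R^{J^c}$ and $\Omega\le A\|\cdot\|_1$ on $\R^J$.\footnote{Terms indexed by an empty set are zero. If $\ws=0$, the proofs of Theorem~\ref{thm:low} and Lemma~\ref{lem:main} apply with $\nu=\infty$, $\delta=0$ and no condition on $\kappa$. The constants of Theorem~\ref{thm:high} presuppose $\ws\ne0$.}

If $\kappa>0$, the columns of $X_J$ are independent. Theorem~\ref{thm:patterns} then shows that, almost surely, every solution $\wh$ satisfies
\begin{equation}\label{eq:equiv}
\Hull(\supp\wh)=J\quad\Longleftrightarrow\quad\supp\wh=J .
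\end{equation}

\subsection{Low-Dimensional Analysis}

The next statement contains both directions of Theorem~6 of \citet{jab} (see proof in Appendix~\ref{app:low}). Under its assumptions, $F$ is strictly convex for large $n$, so that the solution $\wh$ is unique.

\begin{theorem}[Consistency condition]\label{thm:low}
Fix $p$, $\Omega$, $\ws$ and $\sigma$. Suppose that $Q\to\bar Q\succ0$, $\mu\to0$ and $\mu\sqrt n\to\infty$ as $n\to\infty$, and let $\theta=N^*(\bar Q_{J^cJ}\bar Q_{JJ}^{-1}r^\star)$. Then $\Prob(\supp\wh=J)$ tends to $1$ if $\theta<1$, and to $0$ if $\theta>1$. In particular, consistent estimation of the hull requires $\theta\le1$.
\end{theorem}

\subsection{High-Dimensional Analysis}

The last theorem holds for all $n$ and $p$ (see proof in Appendix~\ref{app:high}). Let $W$ be a standard Gaussian vector in $\R^{J^c}$ and, for $\tau>0$, set
\begin{equation}\label{eq:xi}
\Lambda=\sum_{G\in\G_J}\frac{\|d^G_J\|_\infty^2}{\|d^G\circ\ws\|_2},\qquad
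\xi=\kappa\min\Big\{\frac\nu3,\ \frac{\tau a\sqrt\kappa}{8\Lambda}\Big\}.
\end{equation}

\begin{theorem}[Finite-sample recovery]\label{thm:high}
Suppose that $Q$ has unit diagonal, that $\kappa>0$, and that $N^*(Mr^\star)<1-\tau$ with $\tau>0$. If
\[
\tau\mu\sqrt n\ge4\sigma\|Q\|_2^{1/2}\,\E N^*(W)\qquad\text{and}\qquad\mu|J|^{1/2}\le\xi/A,
\]
then every solution has support $J$, except on an event of probability at most
\[
\exp\Big(-\frac{n\mu^2\tau^2a^2}{32\sigma^2}\Big)+2|J|\exp\Big(-\frac{n\xi^2}{2|J|\sigma^2}\Big).
\]
\end{theorem}

\paragraph{Comparison with the original constants.}
Theorem~7 of \citet{jab} is this statement with $\xi$ replaced by a number $\xi_0$; their constants are $C_1=a^2/16$, $C_2=\xi_0^2$, $C_3=4\|Q\|_2^{1/2}\E N^*(W)$ and $C_4=\xi_0/A$. With $S=\supp\ws$, the number $\xi_0$ is obtained from~\eqref{eq:xi} by replacing $\Lambda$ with
\[
\Lambda_0=\frac{9\varphi^{3/2}\|\ws\|_\infty}{\nu^2}\sum_{G\in\G_J}\|d_J^G\|_2,\qquad\text{where}\quad
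\varphi=\sup_{\substack{G\in\G_J\\ S\subseteq\supp u\subseteq J}}\frac{\|d^G\circ d^G\circ u\|_1}{\|d^G_S\circ d^G_S\circ u_S\|_1}\ge1 .
\]
Taking for $u$ the indicator vector of $J$ gives $\|d^G\circ\ws\|_2\ge\nu\|d_S^G\|_2\ge\nu\varphi^{-1/2}\|d_J^G\|_2$. Therefore $\Lambda\le\varphi^{1/2}\nu^{-1}\sum_{G\in\G_J}\|d^G_J\|_2\le\Lambda_0$ and $\xi\ge\xi_0$, so Theorem~\ref{thm:high} implies the original one. If $S\neq J$, sending a coordinate of $u$ in $J\setminus S$ to infinity shows that $\varphi=\infty$ and $\xi_0=0$, whereas $\xi$ is always positive.

\section{Conclusion}

We have shown that accidental zeros are excluded because they make the stationarity equations overdetermined. The only property of the penalty used in Appendix~\ref{app:patterns} is that its partial derivatives in the directions of $I\cup\{\alpha\}$ exist and are $C^1$ on the set of vectors with support $I$. Theorem~\ref{thm:patterns} therefore also holds for $\sum_G\|d^G\circ w\|_\rho^\gamma$ with $1<\rho<\infty$ and $\gamma>0$, which includes nonconvex penalties. Discrete responses, as in classification, remain outside the scope of the argument.

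\appendix

\section{Proof of Theorem~\ref{thm:patterns}}\label{app:patterns}

Fix $I$ and $\alpha\in\Hull(I)\setminus I$ such that $K=I\cup\{\alpha\}$ indexes linearly independent columns. There are finitely many such pairs. It thus suffices to show that the set $B$ of responses $y$ for which $F$ has a local minimizer with support $I$ is null.

Let $U=\{w:\ \supp w=I\}$, an open subset of $\R^I$. A group that misses $I$ also misses $\alpha$, so its term in $\Omega$ vanishes on $\R^K$. The term of any other group is nonzero at each point of $U$, hence smooth near it. The restriction of $F$ to $\R^K$ is therefore differentiable at each $w\in U$, with gradient
\[
f(w,y)=\frac1nX_K^\top\big(\partial_t\ell(y_i,x_i^\top w)\big)_{i\le n}
+\mu\sum_{G\cap I\neq\varnothing}\frac{(d^G\circ d^G\circ w)_K}{\|d^G\circ w\|_2}.
\]
This gradient vanishes at a local minimizer, so $B$ lies in the projection onto $\R^n$ of the zero set of the $C^1$ map $f:U\times\R^n\to\R^K$.

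The Jacobian of $f$ with respect to $y$ is
\[
\frac1nX_K^\top\,\mathrm{diag}\big(\partial_s\partial_t\ell(y_i,x_i^\top w)\big)_{i\le n}.
\]
It has full rank $|I|+1$ everywhere, since the diagonal factor is invertible. By the implicit function theorem, $f^{-1}(0)$ is empty or a $C^1$ submanifold of dimension
\[
(|I|+n)-(|I|+1)=n-1 .
\]
Its projection is thus covered by countably many Lipschitz images of $[0,1]^{n-1}$ in $\R^n$. Each of them is null, because for every $m$ it is covered by $m^{n-1}$ balls of radius $O(1/m)$. Hence $B$ is null.

For the second statement, if $|I|\le k-1$, the columns of $X_{I\cup\{\alpha\}}$ are independent for every $\alpha$. The first statement then forces $\Hull(I)=I$, that is, $I^c\in\Z$. \qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

We use Lemma~\ref{lem:main} of Appendix~\ref{app:lemma} and its notation. The vector $q$ is centered with covariance $\sigma^2Q/n$, so $q/\mu\to0$ in probability. Since $M$ converges and $\kappa$ has a positive limit, $z/\mu\to0$ and $\delta\to0$ in probability. The lemma thus applies with probability tending to one, and $N^*(\zeta)\to\theta$ in probability by the continuity of $r$ at $\ws_J$. The two implications in~\eqref{eq:impl}, together with~\eqref{eq:equiv}, give the two claims. \qed

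\section{Proof of Theorem~\ref{thm:high}}\label{app:high}

With the notation of Appendix~\ref{app:lemma}, consider the event
\begin{equation}\label{eq:event}
\|q_J\|_\infty\le\xi|J|^{-1/2}\qquad\text{and}\qquad N^*(z)\le\mu\tau/2 .
\end{equation}
Let $P$ be the orthogonal projector onto the span of the columns of $X_J$. Then $X_JM^\top=PX_{J^c}$ and $z=\frac1nX_{J^c}^\top(\mathrm{Id}-P)\varepsilon$. Note also that $N^*\le\|\cdot\|_\infty/a$ and that the columns of $X$ have norm $\sqrt n$.

\paragraph{Recovery on the event.}
Under~\eqref{eq:event} we have $\delta\le2\xi/\kappa<\nu$, so Lemma~\ref{lem:main} applies to every solution. For nonzero vectors $b$ and $c$, we have the classical inequality \citep{massera}
\[
\Big\|\frac b{\|b\|_2}-\frac c{\|c\|_2}\Big\|_2
=\frac1{\|c\|_2}\Big\|b-c+(\|c\|_2-\|b\|_2)\frac b{\|b\|_2}\Big\|_2
\le\frac{2\|b-c\|_2}{\|c\|_2}.
\]
Applying it to $b=d_J^G\circ v$ and $c=d_J^G\circ\ws_J$ for each $G\in\G_J$ gives
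\[
\|r(v)-r^\star\|_2\le2\Lambda\delta\le4\Lambda\xi/\kappa\le\tau a\sqrt\kappa/2 .
\]
The row $m_j^\top$ of $M$ satisfies $\kappa\|m_j\|_2^2\le\frac1n\|X_Jm_j\|_2^2=\frac1n\|PX_j\|_2^2\le1$. Hence $N^*(M(r(v)-r^\star))\le\tau/2$, and
\[
N^*(\zeta)\le N^*(z)/\mu+N^*(M(r(v)-r^\star))+N^*(Mr^\star)<1 .
\]
By~\eqref{eq:impl} and~\eqref{eq:equiv}, almost surely on the event~\eqref{eq:event}, every solution has support $J$.

\paragraph{Probability of the event.}
This part follows \citet{jab}, with Jensen's inequality in place of the Sudakov--Fernique inequality. Each $q_j$ is $\mathcal N(0,\sigma^2/n)$, so the first condition in~\eqref{eq:event} fails with probability at most $2|J|\exp(-n\xi^2/(2|J|\sigma^2))$.

The covariance of $z$ is at most $\eta^2\,\mathrm{Id}$, where $\eta^2=\sigma^2\|Q\|_2/n$. There is thus a centered Gaussian vector $z'$, independent of $z$, such that $z+z'$ has the law of $\eta W$. By Jensen's inequality,
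\[
\E N^*(z)\le\E N^*(z+z')=\eta\,\E N^*(W)\le\mu\tau/4 .
\]
Gaussian concentration states that a $\beta$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t>0$ with probability at most $\exp(-t^2/(2\beta^2))$ \citep[Theorem~5.6]{blm}. Since $z$ is linear in $\varepsilon$ and $N^*(z)\le\|z\|_\infty/a\le\|\varepsilon\|_2/(a\sqrt n)$, this applies to $N^*(z)$, as a function of $\varepsilon/\sigma$, with $\beta=\sigma/(a\sqrt n)$. Taking $t=\mu\tau/4$, the second condition in~\eqref{eq:event} fails with probability at most $\exp(-n\mu^2\tau^2a^2/(32\sigma^2))$. \qed

\section{A technical lemma}\label{app:lemma}

In the setting of Section~\ref{sec:consistency}, with $\kappa>0$, define
\[
q=\tfrac1nX^\top\varepsilon,\qquad z=q_{J^c}-Mq_J,\qquad\delta=|J|^{1/2}\kappa^{-1}\big(\|q_J\|_\infty+\mu A\big),
\]
so that $\nabla L(w)=Q(w-\ws)-q$. The following lemma is deterministic.

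\begin{lemma}\label{lem:main}
Suppose that $\delta<\nu$. Let $\wh$ be any solution and let $v=\wh_J+M^\top\wh_{J^c}$. Then $\|v-\ws_J\|_2\le\delta$, and the vector $\zeta=z/\mu+Mr(v)$ satisfies
\begin{equation}\label{eq:impl}
N^*(\zeta)<1\quad\Longrightarrow\quad\Hull(\supp\wh)=J\quad\Longrightarrow\quad N^*(\zeta)\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Changing a coordinate $j\in J$ by $t$ changes $\Omega$ by at most $A|t|$, so the optimality of $\wh$ gives $\|\nabla L(\wh)_J\|_\infty\le\mu A$. Since $\nabla L(\wh)_J=Q_{JJ}(v-\ws_J)-q_J$, we obtain $\|v-\ws_J\|_2\le\delta<\nu$. In particular, $v_j\neq0$ for all $j\in\supp\ws$.

Write vectors in blocks $(J,J^c)$. Let $\bar w=(v,0)$ and $h_u=(-M^\top u,u)$ for $u\in\R^{J^c}$. Since $(Qh_u)_J=0$ and $\bar w-\ws\in\R^J$, the derivative of $L$ at $\bar w$ along $h_u$ is $-q^\top h_u=-z^\top u$. In the one-sided derivative of $\Omega$, the groups of $\G_J$ contribute $-r(v)^\top M^\top u$. The other groups lie in $J^c$ and contribute $N(u)$. The one-sided directional derivative of $F$ is therefore
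\[
F'(\bar w;h_u)=\mu\big(N(u)-\zeta^\top u\big).
\]

Suppose that $N^*(\zeta)<1$, and take $u=\wh_{J^c}$, so that $\wh=\bar w+h_u$. By optimality and convexity,
\[
0\ge F(\wh)-F(\bar w)\ge F'(\bar w;h_u)\ge\mu\big(1-N^*(\zeta)\big)N(u).
\]
Hence $u=0$ and $\wh=\bar w$. Thus $\supp\ws\subseteq\supp\wh\subseteq J$. Since the hull is monotone and $\Hull(J)=J$, we get $\Hull(\supp\wh)=J$.

Finally, if $\Hull(\supp\wh)=J$, then $\wh_{J^c}=0$, so $\bar w=\wh$ minimizes $F$. Then $F'(\bar w;h_u)\ge0$ for all $u$, which means that $N^*(\zeta)\le1$.
\end{proof}

\end{document}
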